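\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}

\begin{document}

\title{A short proof of the risk guarantees in inverse binomial sampling
under linear-linear and inverse-linear loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A probability $p$ is to be estimated from the number of Bernoulli trials needed
to obtain $r$ successes. For normalized linear-linear and inverse-linear loss,
Mendo gave estimators whose risk at every $p \in (0,1)$ is strictly below its
limit as $p \rightarrow 0$. This paper gives a short, self-contained proof of
both results, including the values of the limits. When each trial is assigned an
exponential duration, the limiting risk becomes the exact risk of a randomized
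estimator, and the guarantee reduces to Jensen's inequality. The argument puts
no restriction on the constant in the numerator of the estimators. Together with
a known lower bound, it therefore also yields exactly minimax estimators for all
positive slope parameters.

\emph{Keywords:} Sequential estimation, Inverse binomial sampling, Asymmetric
loss function, Jensen's inequality, Minimax estimator.
\end{abstract}

\section{Motivation and loss functions}
\label{sec: motiv}

When a probability $p$ may be very small, the accuracy of an estimator $\hat p$
is best judged through the ratio $x = \hat p/p$. Given a \emph{loss function}
$L(x)$, one then wants a bound on the \emph{risk} $\eta(p) = \E[L(\hat p/p)]$
that is valid for all $p$. Such bounds are possible in \emph{inverse binomial
sampling} \citep{Haldane45}, where independent Bernoulli trials are run until
the $r$-th success and $p$ is estimated from their number, $N$.

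\citet{Mikulski76} give a bound of this kind for normalized squared error, and
\citet{Mendo09} for normalized absolute error. \citet{Mendo12} finds the limit
of the risk as $p \rightarrow 0$ for a broad class of losses, as well as the
best limit that an estimator can achieve. \citet{Mendo10} treats two losses that
weigh underestimation and overestimation differently. For $a,b \geq 0$,
$(a,b) \neq (0,0)$, these are the \emph{linear-linear} loss
\begin{equation}
\label{eq: ll}
L(x) = \begin{cases}
a(1-x) & \text{if } x \leq 1, \\
b(x-1) & \text{if } x > 1,
\end{cases}
\end{equation}
and the \emph{inverse-linear} loss
\begin{equation}
\label{eq: il}
L(x) = \begin{cases}
a(1/x-1) & \text{if } x \leq 1, \\
b(x-1) & \text{if } x > 1.
\end{cases}
\end{equation}
For each of them he exhibits an estimator whose risk always stays below its
limit. The result for \eqref{eq: il} is the main theorem of that paper. Its
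proof, which appears to be the only one available, is a detailed analysis of
binomial probabilities.

The proof given here combines two known ideas. The first is to give the trials
independent exponential durations, so that the total duration multiplied by $p$
has a gamma distribution free of $p$. This is Poisson thinning, and
\citet{Huber17} uses it to build a randomized estimator whose relative error has
a known distribution. \citet{Huber22} goes on to average that estimator over a
grid of values of the auxiliary randomness, with $N$ held fixed. Both works are
concerned with confidence levels and unbiasedness. The second idea is that
conditional averaging reduces a convex loss, as in the Rao--Blackwell theorem
\citep[section~1.7]{Lehmann98}. The resulting convex ordering between $pN$ and a
gamma variable is not new either: it also follows from the classical comparison
of ``new better than used in expectation'' variables with exponential ones
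\citep[section~3.A]{Shaked07}. The contribution of the present paper is to
observe that these ideas give Mendo's theorems directly. The point is that the
loss \eqref{eq: il} is convex as a function of $1/x$.

Section~\ref{sec: res} states the results. Section~\ref{sec: disc} compares the
argument with the original one and derives minimax estimators. All proofs are
collected in Section~\ref{sec: proofs}.

\section{Main results}
\label{sec: res}

Throughout, $r \geq 2$ is an integer. The probability function of $N$ is
\[
f_r(n) = \binom{n-1}{r-1} p^r (1-p)^{n-r}, \qquad n \geq r.
\]
For $n \in \mathbb N$, the gamma density with shape $n$ and unit scale, and its
distribution function, are written as
\[
\phi_n(\nu) = \frac{\nu^{n-1} \exp(-\nu)}{(n-1)!}, \quad \nu > 0; \qquad
\gamma(n,u) = \int_0^u \phi_n(\nu) \,\diff\nu.
\]
Given a loss function $L$ and a number $\Omega > 0$, let
\begin{equation}
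\label{eq: bar eta}
\bar\eta(\Omega) = \int_0^\infty L(\Omega/\nu)\, \phi_r(\nu) \,\diff\nu.
\end{equation}
The property to be established is
\begin{equation}
\label{eq: guarantee}
\eta(p) < \bar\eta(\Omega) \ \text{ for all } p \in (0,1),
\qquad \text{and} \qquad
\lim_{p \rightarrow 0} \eta(p) = \bar\eta(\Omega).
\end{equation}

\begin{theorem}
\label{thm: ll}
Let $L$ be the linear-linear loss \eqref{eq: ll}, with $a,b \geq 0$ not both
zero. For every $\Omega > 0$, the estimator $\hat p = \Omega/(N-1)$ has
property \eqref{eq: guarantee}. For $\Omega = r-1$ the limit is
\begin{equation}
\label{eq: value ll}
\bar\eta(r-1) = \frac{(a+b)(r-1)^{r-2} \exp(-r+1)}{(r-2)!}.
\end{equation}
\end{theorem}

For the inverse-linear loss, \citet{Mendo10} takes as numerator the unique
positive solution $\tilde\Omega$ of
\begin{equation}
\label{eq: cond}
a \left( \frac{r}{\tilde\Omega} - 1 \right)
= b \left( \frac{\tilde\Omega}{r-1} - 1 \right).
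\end{equation}
Explicitly, $\tilde\Omega = r$ if $b=0$, and otherwise
\[
\tilde\Omega
= \frac{r-1}{2b} \left( b - a + \sqrt{(a+b)^2 + \frac{4ab}{r-1}} \right).
\]

\begin{theorem}
\label{thm: il}
Let $L$ be the inverse-linear loss \eqref{eq: il}, with $a,b \geq 0$ not both
zero. For every $\Omega > 0$, the estimator $\hat p = \Omega/N$ has
property \eqref{eq: guarantee}. For $\Omega = \tilde\Omega$ the limit is
\begin{equation}
\label{eq: value il}
\bar\eta(\tilde\Omega) = a \left( \frac{r}{\tilde\Omega} - 1 \right)
+ \left( \frac{ar}{\tilde\Omega} + b \right)
\frac{\tilde\Omega^{r-1} \exp(-\tilde\Omega)}{(r-1)!}.
\end{equation}
\end{theorem}

Theorems 1 and 2 of \citet{Mendo10} are the cases $\Omega = r-1$ and
$\Omega = \tilde\Omega$, respectively, of these two statements.

\section{Discussion and additional properties}
\label{sec: disc}

\subsection{Comparison with the original proof}

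The original proof for the inverse-linear loss uses \eqref{eq: cond} to bound
the risk in terms of two binomial probabilities. It divides $(0,1)$ into
intervals on which $\lfloor \tilde\Omega/p \rfloor$ is constant, and maximizes
each term on each interval, distinguishing several cases. The maxima are
compared with their limits by finding the signs of all the coefficients of a
power series, which in turn needs an inequality for sums of powers. The limit of
the risk is taken from \citet{Mendo12}, and the linear-linear case rests on
\citet{Mendo09}.

None of these steps or results is used here. The sum of an exponential series
shows that $\bar\eta(\Omega)$ is, for every $p$, the risk of a randomized
estimator. Jensen's inequality gives the strict upper bound, and Fatou's lemma
gives the limit. Condition \eqref{eq: cond} enters only in the last line, where
it removes the incomplete gamma function from the value of the limit.

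The argument is not tied to the two losses above. For example,
Lemma~\ref{lem: jensen} below with $L(x) = (x-1)^2$ and $r \geq 3$ gives the
bound $1/(r-2)$ for the estimator $(r-1)/(N-1)$ \citep{Mikulski76}, and the
bound $1/(r-1)$ for $(r-2)/(N-1)$ \citep[proposition~4]{Mendo12}.

\subsection{Minimax estimators}

An estimator is \emph{minimax} if no other estimator based on inverse binomial
sampling with the same $r$, randomized or not, has a smaller value of
$\sup_{p \in (0,1)} \eta(p)$. Since $\Omega$ is arbitrary in
Theorems~\ref{thm: ll} and \ref{thm: il}, it can be chosen to achieve this.

The following known result is needed for this purpose only
(\citealp[theorems 2 and 3]{Mendo12}, as applied in
\citealp[section~3.2]{Mendo10}). For either loss with $a,b > 0$, the function
$\bar\eta$ has a unique minimizer $\Omega^*$, and every estimator, possibly
randomized, satisfies
\begin{equation}
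\label{eq: lower}
\limsup_{p \rightarrow 0} \eta(p) \geq \bar\eta(\Omega^*).
\end{equation}
For \eqref{eq: ll} and \eqref{eq: il} respectively, $\Omega^*$ is the solution of
\[
\gamma(r-1,\Omega^*) = \frac{a}{a+b}
\qquad \text{and} \qquad
\frac{b\,\gamma(r-1,\Omega^*)}{r-1}
= \frac{ar\,(1-\gamma(r+1,\Omega^*))}{{\Omega^*}^2}.
\]

\begin{proposition}
\label{prop: minimax}
For all $a,b > 0$ and $r \geq 2$, and with the respective values of $\Omega^*$,
the estimator $\Omega^*/(N-1)$ is minimax for the loss \eqref{eq: ll}, and the
estimator $\Omega^*/N$ is minimax for the loss \eqref{eq: il}. In both cases the
minimax risk is $\bar\eta(\Omega^*)$.
\end{proposition}

By comparison, for a given $r$ each estimator of \citet{Mendo10} is minimax at
just one value of $a/b$. For absolute error, that is, \eqref{eq: ll} with
$a=b=1$, the bound $\eta(p) \leq \bar\eta(\Omega^*)$ for $\Omega^*/(N-1)$ was
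conjectured on numerical grounds in \citet[section~4.2]{Mendo12}.
Theorem~\ref{thm: ll} proves that conjecture.

\section{Proofs}
\label{sec: proofs}

Let $T$ be a random variable that, conditionally on $N=n$, has density $\phi_n$.
It can be thought of as the total duration of the trials, if these take
independent exponential times with mean $1$. Let $V = pT$. The first assertion
of the next lemma is the thinning property used by \citet{Huber17}.

\begin{lemma}
\label{lem: gamma}
For every $p \in (0,1)$ the variable $V$ has density $\phi_r$, and
\begin{equation}
\label{eq: moments}
\E[V \mid N] = pN, \qquad
\E[1/V \mid N] = \frac{1}{p(N-1)}, \qquad
\E[(V-pN)^2] = rp.
\end{equation}
\end{lemma}

\begin{proof}
The density of $T$ is
\[
\sum_{n=r}^\infty f_r(n)\, \phi_n(t)
= \frac{p^r t^{r-1} \exp(-t)}{(r-1)!}
\sum_{n=r}^\infty \frac{((1-p)t)^{n-r}}{(n-r)!}
= p\, \phi_r(pt),
\]
so that of $V$ is $\phi_r$. A variable with density $\phi_n$, $n \geq 2$, has
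mean $n$ and variance $n$, and its reciprocal has mean $1/(n-1)$. This gives the
first two identities, and also $\E[(V-pN)^2] = p^2 \E[N] = rp$.
\end{proof}

\begin{lemma}
\label{lem: jensen}
Let $L: (0,\infty) \rightarrow [0,\infty)$ and $\Omega > 0$ be such that
$\bar\eta(\Omega) < \infty$. Consider either of the following choices:
\begin{enumerate}
\item[(i)] $\hat p = \Omega/(N-1)$ and $h(x) = L(\Omega x)$;
\item[(ii)] $\hat p = \Omega/N$ and $h(x) = L(\Omega/x)$.
\end{enumerate}
If $h$ is convex and not affine on $(0,\infty)$, then \eqref{eq: guarantee}
holds.
\end{lemma}

\begin{proof}
Let $X = 1/V$ in case (i) and $X = V$ in case (ii). In both cases
Lemma~\ref{lem: gamma} and Jensen's inequality give
\[
\eta(p) = \E\bigl[ h(\E[X \mid N]) \bigr] < \E[h(X)] = \bar\eta(\Omega).
\]
To see that the inequality is strict, fix $n$ and let $\ell$ be a supporting
line of $h$ at $m = \E[X \mid N=n]$. The function $h - \ell$ is continuous,
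nonnegative and not identically zero, and the conditional density of $X$ is
positive on all of $(0,\infty)$. Hence $\E[h(X) \mid N=n] > \ell(m) = h(m)$.
Averaging over $n$ keeps the inequality strict because $\E[h(X)]$ is finite.

By the last identity in \eqref{eq: moments}, $V - pN$ tends to $0$ in
probability as $p \rightarrow 0$, while the distribution of $V$ does not change.
Thus $pN$ and $p(N-1)$ both converge in distribution to $V$. Since $L$ is
continuous, $L(\hat p/p)$ converges in distribution to $L(\Omega/V)$. These
variables are nonnegative, so Fatou's lemma gives
$\liminf_{p \rightarrow 0} \eta(p) \geq \bar\eta(\Omega)$. Together with the
upper bound, this proves the limit.
\end{proof}

It remains to check convexity and to evaluate $\bar\eta$. For the latter,
integrate $\phi_r'(\nu) = ((r-1)/\nu - 1)\, \phi_r(\nu)$ over $(0,\Omega)$ and
$(\nu \phi_r(\nu))' = (r-\nu)\, \phi_r(\nu)$ over $(\Omega,\infty)$. After
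rearranging, this gives
\begin{align}
\label{eq: over}
\int_0^\Omega \left( \frac{\Omega}{\nu} - 1 \right) \phi_r(\nu) \,\diff\nu
& = \left( \frac{\Omega}{r-1} - 1 \right) \gamma(r,\Omega)
+ \frac{\Omega}{r-1}\, \phi_r(\Omega), \\
\label{eq: under}
\int_\Omega^\infty \left( \frac{\nu}{\Omega} - 1 \right) \phi_r(\nu) \,\diff\nu
& = \left( \frac{r}{\Omega} - 1 \right) (1 - \gamma(r,\Omega))
+ \phi_r(\Omega).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm: ll}]
The function $L(\Omega x) = \max\{ a(1-\Omega x),\, b(\Omega x-1) \}$ is convex.
It is not affine, since it is nonnegative and vanishes at $x = 1/\Omega$ but not
everywhere. As $L(x) = a(1-x) + (a+b) \max\{x-1,0\}$, the value
$\bar\eta(\Omega)$ is $a(1 - \Omega/(r-1))$ plus $a+b$ times \eqref{eq: over}.
This is finite, so Lemma~\ref{lem: jensen}(i) applies. For $\Omega = r-1$ it
equals $(a+b)\, \phi_r(r-1)$, which is \eqref{eq: value ll}.
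\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: il}]
The function $L(\Omega/x) = \max\{ a(x/\Omega-1),\, b(\Omega/x-1) \}$ is a
maximum of convex functions, hence convex. It is not affine, since it is
nonnegative and vanishes at $x = \Omega$ but not everywhere. The value
$\bar\eta(\Omega)$ is $a$ times \eqref{eq: under} plus $b$ times
\eqref{eq: over}. This is finite, so Lemma~\ref{lem: jensen}(ii) applies. For
$\Omega = \tilde\Omega$ the terms in $\gamma(r,\tilde\Omega)$ cancel by
\eqref{eq: cond}, leaving
\[
\bar\eta(\tilde\Omega) = a \left( \frac{r}{\tilde\Omega} - 1 \right)
+ \left( a + \frac{b\tilde\Omega}{r-1} \right) \phi_r(\tilde\Omega).
\]
By \eqref{eq: cond} again, $a + b\tilde\Omega/(r-1) = ar/\tilde\Omega + b$, and
\eqref{eq: value il} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: minimax}]
By Theorems~\ref{thm: ll} and \ref{thm: il} with $\Omega = \Omega^*$, the stated
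estimators have $\sup_{p \in (0,1)} \eta(p) = \bar\eta(\Omega^*)$. By
\eqref{eq: lower}, no estimator has a smaller supremum.
\end{proof}

\begin{thebibliography}{9}

\bibitem[{Haldane(1945)}]{Haldane45}
Haldane JBS (1945) On a method of estimating frequencies. Biometrika
33(3):222--225

\bibitem[{Huber(2017)}]{Huber17}
Huber M (2017) A {Bernoulli} mean estimate with known relative error
distribution. Random Structures and Algorithms 50(2):173--182. Preprint version,
under a different title: arXiv:1309.5413

\bibitem[{Huber(2022)}]{Huber22}
Huber M (2022) Tight relative estimation in the mean of {Bernoulli} random
variables. arXiv:2210.12861

\bibitem[{Lehmann and Casella(1998)}]{Lehmann98}
Lehmann EL, Casella G (1998) Theory of Point Estimation, 2nd edn. Springer

\bibitem[{Mendo(2009)}]{Mendo09}
Mendo L (2009) Estimation of a probability with guaranteed normalized mean
absolute error. {IEEE} Communications Letters 13(11):817--819

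\bibitem[{Mendo(2010)}]{Mendo10}
Mendo L (2010) Estimation of a probability in inverse binomial sampling under
normalized linear-linear and inverse-linear loss. arXiv:1009.2022

\bibitem[{Mendo(2012)}]{Mendo12}
Mendo L (2012) Asymptotically optimum estimation of a probability in inverse
binomial sampling under general loss functions. Journal of Statistical Planning
and Inference 142(10):2862--2870. Numbering as in arXiv:1001.3084

\bibitem[{Mikulski and Smith(1976)}]{Mikulski76}
Mikulski PW, Smith PJ (1976) A variance bound for unbiased estimation in inverse
sampling. Biometrika 63(1):216--217

\bibitem[{Shaked and Shanthikumar(2007)}]{Shaked07}
Shaked M, Shanthikumar JG (2007) Stochastic Orders. Springer

\end{thebibliography}
\end{document}
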